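# Bayesian Calibration of Multi-block Computer Models Fits the Jumps at the Block Boundaries

Claude

*Autonomous unpublished manuscript*

In a multi-block computer model, groups of parameters are switched on in different, possibly overlapping, parts of the input space, such as seasons. We ask what Bayesian (Kennedy–O'Hagan) calibration estimates in such a model. We assume a piecewise smooth process and model, no emulator, random inputs, and Gaussian noise of known variance. The discrepancy is an isotropic Gaussian process with fixed variance, and its length scale has a prior that allows short scales. We prove that the posterior concentrates on the minimizers of a *boundary loss*: the squared mismatch between simulated and physical jumps, integrated over the block boundaries. This holds in every input dimension, for a kernel class that includes the squared exponential and all Matérn kernels of smoothness above 1/2. The kernel enters the loss only through an exponent on the input density, so for uniform inputs it does not enter at all. For the squared exponential kernel, the posterior also matches jumps of derivatives to the highest attainable order. With that kernel it recovers the true parameter at rate $n^{-1/2+\varepsilon}$ under any smooth model error, provided the jumps identify the parameter to first order.

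*Key words:* Bayesian calibration, Gaussian process, identifiability, model discrepancy

## 1. Introduction

Jeong et al. (2023) study computer models whose parameters are tied to blocks of the data. They propose multi-block calibration (M-BC), which fits each parameter group by least squares on its own block, and they use Bayesian calibration (Kennedy and O'Hagan 2001) as a benchmark. In their imperfect-model example, the two methods return very different parameters. Would the difference disappear with more data and unlimited computing? If not, what is the Bayesian method estimating?

Existing calibration theory does not answer this question. It identifies the limit as the minimizer of the discrepancy's norm in the native space of a fixed kernel (Tuo and Wu 2016, Tuo et al. 2020). A multi-block model jumps where a block begins or ends, so that norm is typically infinite.

Our contributions are as follows, under the assumptions in Section 4.

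- We show that the posterior minimizes an explicit least squares loss supported on the block boundaries. The data are noisy, the dimension and overlap pattern are arbitrary, and the length scale is learned. No parameter needs to make the discrepancy continuous.
- For uniform inputs, this loss is the same for every kernel in our class. The dependence on the kernel that is known for smooth models disappears for parameters determined by the jumps.
- If the true parameter is the only one with a continuous discrepancy, the unmodified posterior is consistent for it, however large the model error. For the squared exponential kernel, smooth error and first-order identifiability give a nearly parametric rate.

Section 2 describes the motivating application, and Section 3 reviews related work. Section 4 formulates the problem, and Section 5 states the results. Section 6 applies them to examples, and Section 7 concludes. Proofs are in the supplementary document after the references.

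## 2. Motivating Application

In the building studied by Jeong et al. (2023), cooling runs from March through November and heating from November through April. The schedule thus changes on four dates. Least squares asks the simulator to reproduce the *level* of consumption throughout each season.

Idealize the response as a piecewise smooth function of time. Our results then say that Bayesian calibration first asks the simulator to reproduce the four *changes* in consumption on those dates. A Gaussian process absorbs smooth misfit cheaply, but it absorbs a jump only at a much higher cost.

## 3. Literature Review

### 3.1. Statistical Calibration Studies

Tuo and Wu (2016) obtain the native-norm limit for a simplified Kennedy–O'Hagan method with noise-free data. Tuo et al. (2020) treat noisy data and Matérn kernels. Tuo and Wu (2015) and Plumlee (2017) change the method so that it targets the $L_2$ projection. Brynjarsdóttir and O'Hagan (2014) and Li and Xiong (2026) seek the physical parameter by constraining the discrepancy.

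The closest result we know is that of Bolin and Wallin (2024) on spatial regression with a fixed covariance. They show that a linear coefficient is estimated consistently when its covariate lies outside the native space and the misspecification lies inside it. We allow nonlinear parameters and a learned length scale, and we find the limit even when every discrepancy lies outside the native space.

### 3.2. Other Related Studies

Identification from a jump is the idea behind regression discontinuity (Hahn et al. 2001) and partial splines with discontinuities (Shiau et al. 1986). Those methods are designed to estimate jumps, whereas ordinary Bayesian calibration turns out to fit them without being asked.

Our proofs borrow three ideas. The link between jumps and high-frequency energy goes back to Wiener (1924), and Lemma A1 is a variant of the multivariate formula of Poliakovsky (2018). The comparison of empirical and population norms follows kernel ridge regression theory (Caponnetto and De Vito 2007). The lower bound on the marginal likelihood follows the rescaling argument of van der Vaart and van Zanten (2009).

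## 4. Problem Formulation

### 4.1. Multi-block Computer Models

Let $\Omega\subset\mathbb R^d$ be convex and compact with nonempty interior, and let $\Theta\subset\mathbb R^p$ be a compact box. We observe
$$y_j=\zeta(x_j)+\epsilon_j,\qquad j=1,\dots,n.$$
The inputs are iid with a density $\mu$ that is continuous and positive on $\Omega$. The errors are iid centered normal, independent of the inputs, with a known variance that we scale to one. The computer model $\eta(x,\theta)$ is evaluated directly. Its discrepancy is $f_\theta=\zeta-\eta(\cdot,\theta)$.

**ASSUMPTION 1 (Blocks).** *There are $C^\infty$ functions $q_1,\dots,q_M$ on $\mathbb R^d$ with $\nabla q_i\ne0$ on $\Gamma_i=\{q_i=0\}$. Each $\Gamma_i$ meets the other surfaces and $\partial\Omega$ in a set of surface measure zero. The signs of the $q_i$ divide $\Omega$ into cells. On each cell, $f_\theta(x)$ agrees with a $C^\infty$ function of $(x,\theta)\in\mathbb R^{d+p}$.*

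A block is any union of cells, so blocks may overlap freely. Let $\Gamma$ be the set of interior points of $\Omega$ that lie on exactly one $\Gamma_i$. It has unit normal $\nu=\nabla q_i/|\nabla q_i|$ and surface measure $dz$, which is counting measure when $d=1$.

Let $J^k_\theta(z)$ be the jump at $t=0$ of the $k$th derivative of $t\mapsto f_\theta(z+t\nu)$. Then $J_\theta=J_\theta^0$ is the physical jump minus the simulated jump.

In all three numerical examples of Jeong et al. (2023), each parameter group acts only within its own block. Its block sum of squares then differs from the total sum of squares by a term free of that group. In this case M-BC is a descent method for the empirical version of $\int_\Omega f_\theta^2\mu\,dx$.

### 4.2. Bayesian Calibration

The Bayesian model is $y_j=\eta(x_j,\theta)+\gamma(x_j)+\epsilon_j$. Here $\gamma$ is a centered Gaussian process with covariance $K_a(x-x')=K(a(x-x'))$, and $a$ is the inverse length scale.

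**ASSUMPTION 2 (Kernel).** *The kernel $K(x)=(2\pi)^{-d}\int e^{i\xi\cdot x}S(|\xi|)\,d\xi$ is nonincreasing in $|x|$. The function $S$ is continuous, positive and strictly decreasing on $[0,\infty)$. For some $m$ with $d+1<2m\le\infty$,*
$$S(\lambda t)/S(t)\to\lambda^{-2m}\quad(t\to\infty)\qquad\text{for all }\lambda>1.$$

The squared exponential kernel has $m=\infty$. A Matérn kernel of smoothness $\alpha>1/2$ has $m=\alpha+d/2$.

**ASSUMPTION 3 (Priors).** *The prior density of $\theta$ is bounded above and away from zero on $\Theta$. Independently, $a>0$ has a density that is at least $\exp(-Ca^d)$ for all large $a$.*

Gamma, inverse gamma and log-normal priors on $a$ qualify. Given $(\theta,a)$ and the inputs, the model makes $y$ normal with covariance $\Sigma_a=I+[K_a(x_i-x_j)]_{ij}$. We write $\Pi$ for the prior and $\Pi_n$ for the posterior.

## 5. Convergence Properties of Bayesian Calibration

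### 5.1. The Boundary Loss

Define
$$F_\Gamma(\theta)=\int_\Gamma J_\theta(z)^2\,\mu(z)^{1-1/(2m)}\,dz,\qquad c_m=\frac1{2m\sin(\pi/(2m))},\qquad c_\infty=\frac1\pi .$$
Up to a noise term, $\theta$ enters the likelihood through $V_a(\theta)=\mathbf f_\theta^\top\Sigma_a^{-1}\mathbf f_\theta$, where $\mathbf f_\theta=(f_\theta(x_j))_j$.

Put $S_a(t)=a^{-d}S(t/a)$, and define the *resolution* $R=R(a)$ by $nS_a(R)=1$. This is the frequency at which the prior signal equals the noise. The key step is to evaluate $V_a$ at this scale.

**LEMMA 1 (Boundary lemma).** *Suppose Assumptions 1 and 2 hold. Let $a$ range over deterministic subsets of $[1,n^{1/(d+1)}]$ on which $R\ge n^c$ for some $c>0$ and $a^dR/n\to0$ uniformly. With probability tending to one, uniformly in $\theta$ and $a$,*
$$V_a(\theta)=\frac nR\{c_mF_\Gamma(\theta)+o(1)\},\qquad \inf_{0<a'\le a}V_{a'}(\theta)\ge\frac nR\{c_0F_\Gamma(\theta)-o(1)\},$$
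*where $c_0>0$ depends only on the kernel.*

The condition $a^dR/n\to0$ makes the cost of smooth misfit, which is $O(a^d)$, negligible. The proof of our main result shows that the posterior of $a$ avoids the large values that violate it.

**THEOREM 1 (Limit of the posterior).** *Suppose Assumptions 1–3 hold. For every $\varepsilon>0$,*
$$\Pi_n\Big\{F_\Gamma(\theta)\ge\min_\Theta F_\Gamma+\varepsilon\Big\}\to0\quad\text{in probability.}$$
*If $m<\infty$, the same holds when $a$ is fixed.*

Since $F_\Gamma$ is continuous and $\Theta$ is compact, the following is immediate.

**COROLLARY 1.** *In the setting of Theorem 1:*

*(a) If $\mu$ is uniform and $\int_\Gamma J_\theta^2\,dz$ has a unique minimizer, the posterior concentrates at that point for every kernel in the class.*

*(b) If $\theta^0$ is the only parameter with $J_\theta\equiv0$, the posterior concentrates at $\theta^0$ for every $\mu$ and every kernel in the class.*

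### 5.2. Removable Jumps

Many parameters may remove the jumps, in which case Theorem 1 does not choose among them. For $1\le r\le\infty$, let
$$Z_r=\{\theta\in\Theta: J^k_\theta\equiv0\text{ on }\Gamma\text{ for all }k<r\}.$$

**THEOREM 2 (Higher-order matching and rate).** *Suppose Assumptions 1–3 hold with $m=\infty$.*

*(a) If $Z_r$ is nonempty, the posterior mass of every neighborhood of $Z_r$ tends to one in probability.*

*(b) If $\theta^0\in Z_\infty$ and $F_\Gamma(\theta)\ge c|\theta-\theta^0|^2$ on $\Theta$ for some $c>0$, then for every $\varepsilon>0$,*
$$\Pi_n\{|\theta-\theta^0|>n^{-1/2+\varepsilon}\}\to0\quad\text{in probability.}$$

The model error $f_{\theta^0}$ in (b) need not be small, orthogonal to the model, or in the native space.

## 6. Examples

We use the squared exponential kernel and assume that the points named below are interior to $\Theta$.

**(a) Example I of Jeong et al. (2023).** Put $u=\theta-(-1,10,5)$. On the five successive cells, $f_\theta$ equals $\sqrt{x^2-x+1}$ times
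$$u_1/2,\quad u_1u_2/10,\quad u_2/10,\quad u_2u_3/10,\quad u_3/20.$$
The jumps vanish exactly when these five numbers agree. If $u_2\neq0$, agreement forces $u_1=u_3=1$ and hence $1/2=1/20$. So $u_2=0$, and then $u=0$. The successive differences have an injective derivative at zero, so $F_\Gamma\ge c|u|^2$ on $\Theta$.

Now add any smooth function to the physical process. The jumps are unchanged, so the posterior still recovers $(-1,10,5)$ at rate $n^{-1/2+\varepsilon}$. Least squares generally does not. Adding a nonzero constant already makes its population gradient nonzero there.

**(b) Example III of Jeong et al. (2023).** The only boundary is $x=\pi$. All jumps vanish exactly when the two analytic block terms coincide as functions of $x$. Comparing their values and slopes at zero gives $\theta_2^2-\theta_2=\theta_3^2-\theta_3$ and $\theta_3=2\theta_2$, and these conditions are also sufficient. By Theorem 2(a), the posterior of $(\theta_2,\theta_3)$ concentrates on
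$$\{(0,0),\ (1/3,2/3)\}.$$
The reported M-BC estimate at $n=1000$ is $(-5.75,8.18)$, so more data will not bring the posterior to it. The reported Bayesian averages, $(-0.61,0.78)$ and $(-0.78,0.60)$, are much closer to our limit. Those runs have $n=50$ and lie outside our assumptions, so they do not test the theorem.

**(c) A short transient.** Let $\mu$ be uniform on $[0,1]$ and $\eta=\theta\,\mathbb I(1/3\le x<2/3)$. Let $\zeta=(1+\delta(x))\,\mathbb I(1/3\le x<2/3)$. Take $\delta$ smooth, bounded by $|\kappa|$, equal to $\kappa$ at both ends of the season, and zero beyond distance $\varepsilon$ from them. Least squares tends to $1+O(\kappa\varepsilon)$, while the posterior concentrates at $1+\kappa$. An arbitrarily brief modeling error at the changeover dates can therefore move the Bayesian limit anywhere in $\Theta$.

## 7. Conclusion

Under our assumptions, M-BC and Bayesian calibration have different targets. M-BC fits the responses within the blocks, and Bayesian calibration first fits the jumps between them. The latter can recover physical parameters when the model error is continuous across blocks, but it is fragile when the changeovers are poorly modeled.

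Our theorems do not determine parameters that affect no jump, such as $\theta_1$ in Example III. They do not cover emulators, unknown variances, separate length scales for each input, or a fixed length scale when $m=\infty$. For the squared exponential kernel, the error term $a^dR/n$ decays only logarithmically at the relevant length scales, so the limit in Theorem 1 may be approached slowly.

---

# Supplementary Document

## A. Preliminaries

Constants $c,C>0$ may change between lines, and "w.h.p." means with probability tending to one. Write $P_nu=n^{-1}\sum_ju(x_j)$, $Pu=\int_\Omega u\mu$, and $\hat u(\xi)=\int e^{-i\xi\cdot x}u(x)\,dx$. Radial functions are identified with their profiles.

For finite $0<e<2m$, we have $S(2t)\le2^{-e}S(t)$ for large $t$. Iteration and monotonicity give
$$S(\lambda t)\le C_e\lambda^{-e}S(t)\qquad(\lambda,t\ge1).\tag{A.1}$$
Fix $\beta\in(\frac1{d+1},\frac1d)$, and set $\bar a=n^\beta$ and $s=(d+1)/2$. For $1\le a\le\bar a$, the equation $S(R/a)=a^d/n$ gives, uniformly,
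$$R/a\to\infty,\qquad R^e\le C_e\,na^{e-d}.\tag{A.2}$$
Hence $R\le T:=C(n\bar a)^{1/(d+1)}$, and $T^d\le n^{1-c}$.

The native norm is $\|g\|_a^2=(2\pi)^{-d}\int|\hat g|^2/S_a$. The representer theorem gives
$$V_a(\theta)=\min_g\{nP_n(f_\theta-g)^2+\|g\|_a^2\}.\tag{A.3}$$

Extend $f_\theta$ to $\mathbb R^d$ using its smooth branches, with zero for sign patterns absent from $\Omega$. Then multiply by a fixed compactly supported smooth cutoff equal to one on $\Omega$. The extension jumps only on $\bar\Gamma=\bigcup_i\Gamma_i$. A tube of radius $t$ around a bounded part of $\bar\Gamma$ has volume $O(t)$, so uniformly in $\theta$,
$$\|f_\theta-f_\theta(\cdot-v)\|_2^2\le C|v|,\qquad\int_{|\xi|>t}|\hat f_\theta|^2\le C/t.\tag{A.4}$$
The second bound follows from the first by Plancherel's identity and averaging over $|v|\le1/t$. Both also hold for $(f_\theta-f_{\theta'})/|\theta-\theta'|$, and after multiplication by a fixed smooth function.

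### A.1. Boundary Layers

A *symbol* is a finite sum $b(x,t)=\sum_i\phi_i(x)b_i(t)$ of smooth real functions, where each $b_i$ is zero near $t=0$ and constant for large $t$. Define $b_hf$ by
$$\widehat{b_hf}(\xi)=\sum_ib_i(h|\xi|)\,\widehat{\phi_if}(\xi).$$

**LEMMA A1.** *Let $b,b'$ be symbols. Let $\phi$ be bounded, measurable, and continuous at almost every point of $\bar\Gamma$. As $h\to0$, uniformly in $\theta$,*
$$\frac1h\int\phi\,(b_hf_\theta)(b'_hf_\theta)\,dx\to\frac1\pi\int_{\bar\Gamma}\int_0^\infty\phi J_\theta^2\,b\,b'\,\frac{dt}{t^2}\,dz.$$

*Proof.* By bilinearity, consider multipliers $b(t),b'(t)$ applied to $f=\phi_if_\theta$ and $f'=\phi'_lf_\theta$, with jumps $J,J'$. Define the Schwartz function $k$ by $\hat k=b(\infty)-b$, and define $k'$ likewise. Then $b_hf=\int k(v)\Delta_{hv}f\,dv$, where $\Delta_vf=f-f(\cdot-v)$.

Fix $v,v'$. Outside an $O(h)$ tube around $\bar\Gamma$, we have $\Delta_{hv}f\,\Delta_{hv'}f'=O(h^2)$. Inside it, write $x=z+ht\nu$. For almost every $(z,t)$,
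$$\Delta_{hv}f(x)\to J(z)\,e_{v\cdot\nu}(t),\qquad e_\alpha(t)=\mathbb I(t>0)-\mathbb I(t>\alpha).$$
Tubes around different surfaces intersect in volume $o(h)$ by Assumption 1. Hence
$$\frac1h\int\phi\,\Delta_{hv}f\,\Delta_{hv'}f'\to\int_{\bar\Gamma}\phi JJ'\int_{\mathbb R}e_{v\cdot\nu}\,e_{v'\cdot\nu}\,dt\,dz.$$
By (A.4), the left side is bounded in absolute value by $C\sqrt{|v||v'|}$. We may therefore integrate against $k(v)k'(v')$.

The function $\int k(v)e_{v\cdot\nu}\,dv$ has Fourier transform $b(|t|)/(it)$, so Plancherel's identity gives the stated limit. By (A.4), the expressions are equicontinuous in $\theta$, which gives uniformity. ∎

### A.2. Sampling

**LEMMA A2.** *W.h.p., for all $\theta$, $t\in\{0,1\}$ and $g\in H^s(\Omega)$, the function $u=tf_\theta-g$ satisfies*
$$|P_nu^2-Pu^2|\le n^{-c}\{Pu^2+T^{-2s}\|g\|^2_{H^s(\Omega)}+t/T\}.$$

*Proof.* We use Theorem 7.7.1 of Tropp (2015). Let $X_j$ be independent centered symmetric matrices with $\|X_j\|\le N$ and $\sum\mathbb EX_j^2\preceq W$, and put $w=\|W\|$. Then for $x\ge\sqrt w+N/3$,
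$$\Pr\Big\{\lambda_{\max}\Big(\sum X_j\Big)\ge x\Big\}\le\frac{4\operatorname{tr}W}{w}\exp\Big(-\frac{x^2/2}{w+Nx/3}\Big).$$

Suppose a separable Hilbert space has evaluation functionals $e_x$ with $\|e_x\|^2\le N$, where $N\geq1$, and $B=P(e_x\otimes e_x)\preceq I$. On finite-dimensional subspaces, apply the theorem to $\pm(e_{x_j}\otimes e_{x_j}-B)$. Take $W=nNB'$, where $B'$ is $B$ with its top eigenvalue raised to one. Passing to the limit gives, for $2\sqrt{N/n}\le\delta\le1$,
$$\Pr\Big\{\sup_{\|u\|\le1}|P_nu^2-Pu^2|>\delta\Big\}\le8(N+1)e^{-n\delta^2/(3N)}.\tag{A.5}$$

Let $g_\theta$ be obtained from $f_\theta$ by a smooth frequency cutoff at $T$, and put $r_\theta=f_\theta-g_\theta$. Then $|r_\theta|\le C$, and (A.4) gives $Pr_\theta^2+T^{-2s}\|g_\theta\|_{H^s}^2\le C/T$.

Let a pair $(t,v)\in\mathbb R\times H^s(\Omega)$ represent $u=tr_\theta+v$, with squared norm
$$C\{t^2/T+Pv^2+T^{-2s}\|v\|^2_{H^s(\Omega)}\}.$$
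For large $C$, this dominates $Pu^2$. The Gagliardo–Nirenberg inequality on $\Omega$, namely $\|v\|_\infty\le C\|v\|_2^{1-d/(2s)}\|v\|_{H^s}^{d/(2s)}$, allows $N=CT^d\le n^{1-c}$.

Apply (A.5) with $\delta$ a sufficiently small negative power of $n$, and take a union bound over an $n^{-3}$-net of $\Theta$. Since $r_\theta$ is Lipschitz in $\theta$ in the supremum norm, the bound extends to all $\theta$. Taking $v=tg_\theta-g$ proves the lemma. ∎

### A.3. Eigenvalues

Let $\lambda_i(a)$ be the eigenvalues of $\Sigma_a-I$. Define
$$\varphi(\lambda)=\tfrac12\log(1+\lambda/2)-\tfrac14\log(1+\lambda),\quad G(a)=\sum_i\varphi(\lambda_i(a)),\quad D(a)=\int_{\mathbb R^d}\log(1+nS_a).$$
The function $\varphi$ is increasing and vanishes at zero. It is comparable to $\log(1+\lambda)$ on each interval $[c,\infty)$.

**LEMMA A3.** *Fix $\delta>0$. W.h.p., for all $1\le a\le\bar a$,*
$$cR^d\le D(a)\le CR^d\log n,\qquad\log\det\Sigma_a\le CD(a)+C_\delta n^\delta,\qquad G(a)\ge cD(a),$$
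*and $G(a)\ge\bar a^d/\log n$ for all $a\ge\bar a$.*

*Proof.* By (A.1), $\int_{|\xi|>R}nS_a\le CR^d$. On $|\xi|\le R$, we have $1\le nS_a\le Cn$. This proves the bounds on $D$. It also shows that the ball $|\xi|\le R$ carries a fixed fraction of $D$.

*Upper bound.* Let $\chi\in C_c^\infty$ be even and equal to one on $\Omega-\Omega$. Expand $K_a\chi=\sum_ks_ke^{i\xi_k\cdot x}$ on a cube containing its support. Splitting the convolution $S_a*\hat\chi$ at radius $|\xi_k|/2$ gives, for every $j$,
$$|s_k|\le CS_a(|\xi_k|/2)+C_j(1+|\xi_k|)^{-j}.$$
Replacing $s_k$ by $|s_k|$ increases the kernel matrix in the positive semidefinite order. Adding the rank-one terms one at a time then gives, for $j>d$,
$$\log\det\Sigma_a\le\sum_k\log(1+n|s_k|)\le CD(a)+C_jn^{d/j}.$$

*Lower bound.* Fix a real Schwartz function that is at least one on $\Omega$ and has spectrum in the unit ball. Multiply it by real trigonometric polynomials that are periodic on a fixed cube inside $\Omega$. For $t_0\le t\le T$, with $t_0$ constant, this gives a space of dimension at least $ct^d$. Its members have spectrum in $|\xi|\le t$ and satisfy $\|g\|_2^2\le CPg^2$.

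On this space, Lemma A2 gives
$$nP_ng^2\ge cn\|g\|_2^2\ge cnS_a(t)\|g\|_a^2.$$
By the min–max principle, at least $ct^d$ eigenvalues are at least $cnS_a(t)$. Integrate these counts over $t\le R$, using $S_a(t_0)\ge cS_a(0)$ for the range $t<t_0$. This gives $G(a)\ge c\int_{|\xi|\le R}\log(1+nS_a)\ge cD(a)$.

*Large $a$.* The entries $K_a(x_i-x_j)$ are nonnegative and nonincreasing in $a$. Since $K\in L_2$, for $a\ge\bar a$,
$$\sum_i\lambda_i(a)^2\le\sum_{i,j}K_{\bar a}(x_i-x_j)^2=O_p(n^2/\bar a^d).$$
The trace is $nK(0)$, so the eigenvalues above $K(0)/2$ sum to at least $nK(0)/2$. By Cauchy–Schwarz, there are at least $\bar a^d/O_p(1)$ of them. ∎

### A.4. The Likelihood

Let $L(\theta,a)$ be the model density of $y$ divided by its true density, given the inputs.

**LEMMA A4.** *W.h.p., for all $\theta$ and all $a>0$,*
$$\log L(\theta,a)\le-G(a)-V_a(\theta)/8+C\log n,\tag{A.6}$$
$$\big|\log L(\theta,a)+V_a(\theta)/2-\ell_n(a)\big|\le C\sqrt{(1+V_a(\theta))\log n},\tag{A.7}$$
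*where $\ell_n(a)$ does not depend on $\theta$. For deterministic sets $U=U_n$ of positive prior mass,*
$$-\log\int L\,d\Pi\le-\log\Pi(U)+O_p(1)\Big\{1+\sup_U\big(\log\det\Sigma_a+V_a(\theta)\big)\Big\}.\tag{A.8}$$

*Proof.* Condition on the inputs. A Gaussian integral gives
$$\mathbb E\sqrt L=\exp\{-G(a)-\tfrac14\mathbf f_\theta^\top(I+\Sigma_a)^{-1}\mathbf f_\theta\}\le e^{-G(a)-V_a(\theta)/8}.$$
Also $\log L=\ell_n(a)-V_a(\theta)/2-\epsilon^\top\Sigma_a^{-1}\mathbf f_\theta$. The last term is centered normal with variance at most $V_a(\theta)$. Markov's inequality and the normal tail bound therefore give (A.6) and (A.7) on any set of polynomially many points.

The entries of $\Sigma_a$ are bounded and monotone in $a$. Hence the pairs $(\theta,\Sigma_a)$ have an $n^{-3}$-net of polynomial size in the entrywise $\ell_1$ norm. On the event $|\epsilon|^2\le2n$, the quantities $\log L$, $\ell_n$, $G$ and $V$ are $Cn$-Lipschitz in this norm, because $\Sigma_a\succeq I$. Both bounds thus extend to all $(\theta,a)$.

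For (A.8), let $\bar L$ be the prior average of $L$ over $U$. Then $\mathbb E(\log\bar L)_+\le\mathbb E\bar L=1$. Jensen's inequality and the formula for the Gaussian Kullback–Leibler divergence give
$$\mathbb E(-\log\bar L)\le\tfrac12\sup_U(\log\det\Sigma_a+V_a(\theta)).$$
Apply Markov's inequality to $(-\log\bar L)_+$. ∎

## B. Proof for Lemma 1

**Reduction.** Let $Q_a(\theta)=\min_g\{P(f_\theta-g)^2+\|g\|_a^2/n\}$. For all $0<a\le\bar a$,
$$\|g\|^2_{H^s(\Omega)}\le C\bar a\|g\|_a^2.$$
For frequencies above one, this follows from $S_a(t)\le Ca\,t^{-2s}$. For the remaining frequencies, it follows from $\int|\hat g|\le C\|g\|_a$.

Since $T^{-2s}\bar a\le C/n$, Lemma A2 and (A.3) give, w.h.p. and uniformly,
$$V_a(\theta)/n=(1+o(1))Q_a(\theta)+o(1/T).$$
As $R\le T$, it suffices to treat $Q_a$ along an arbitrary sequence $a=a_n$ from the stated ranges.

Put $h=1/R$, $f=f_\theta$ and $\omega_n(t)=1/(nS_a(Rt))$. By Assumption 2 and monotonicity, $\omega_n\to\omega(t)=t^{2m}$ locally uniformly on $(0,\infty)$. When $m=\infty$, this means $\omega_n\to0$ on $(0,1)$ and $1/\omega_n\to0$ on $(1,\infty)$, locally uniformly.

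Let $B=\omega/(\mu+\omega)$, read as $\mathbb I(t>1)$ when $m=\infty$. A beta integral gives
$$\frac1\pi\int_0^\infty\mu B\,\frac{dt}{t^2}=c_m\,\mu^{1-1/(2m)}.\tag{B.1}$$

**Lower bound.** For $\rho\in L_2$ supported in $\Omega$, completing the square in each term of $Q_a$ gives
$$Q_a(\theta)\ge2\int\rho f-\int_\Omega\frac{\rho^2}\mu-\frac n{(2\pi)^d}\int|\hat\rho|^2S_a.\tag{B.2}$$
Take a symbol $b$ whose $\phi_i$ have compact support in the interior of $\Omega$. Let the $b_i$ have compact support in $(0,\infty)$, or in $(1,\infty)$ when $m=\infty$. Set $\rho=\mathbb I_\Omega\,b_hf$.

The multipliers have Schwartz kernels, so $\rho-b_hf$ is $O(h^j)$ in $L_1$ and $L_2$ for every $j$. Since $h\le n^{-c}$ and $\int S_a$ is constant, we may replace $\rho$ by $b_hf$ in (B.2) with error $o(h)$.

Apply Lemma A1 to each term. In the first, insert on $f$ a multiplier equal to one on the supports of the $b_i$. In the third, replace $1/\omega_n$ by its uniform limit and take $b'=b/\omega$. This gives, uniformly in $\theta$,
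$$RQ_a(\theta)\ge\frac1\pi\int_\Gamma J_\theta^2\int_0^\infty\Big\{2b-b^2\Big(\frac1\mu+\frac1\omega\Big)\Big\}\frac{dt}{t^2}\,dz-o(1).$$
The expression in braces is maximized at $b=\mu B$, with value $\mu B$. Our symbols are dense in $L_2\big((1/\mu+1/\omega)t^{-2}dt\,dz\big)$ on the permitted range of $t$, and $J_\theta$ is uniformly bounded. Hence (B.1) yields $RQ_a\ge c_mF_\Gamma-o(1)$.

Now let $a'\le a$. On the spectrum of $b_hf$, we have $|\xi|\ge a$ for large $n$. There (A.1), with $e=d$, gives $S_{a'}\le C_dS_a$, where we may take $C_d\geq1$. Using $\rho/C_d$ in (B.2) for $Q_{a'}$ proves the second assertion, with $c_0=c_m/C_d$.

**Upper bound.** Take smooth $\phi_i\ge0$ supported in balls of radius $\varepsilon$ about points $z_i\in\Omega$. Let their sum be at most one everywhere and equal to one on $\Omega$. Take $b_i$ as in the definition of a symbol, equal to one for large $t$. When $m=\infty$, require $1-b_i$ to have compact support in $[0,1)$. Define $g$ by
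$$\hat g=\sum_i\{1-b_i(h|\xi|)\}\,\widehat{\phi_if}.$$
Then $f-g=b_hf$ on $\Omega$, and $\|g\|_a^2/n=(2\pi)^{-d}\int\omega_n(h|\xi|)|\hat g|^2$.

For $t\le1$, we have $\omega_n(t)\le Ct^2+Ca^d/n$. This follows from (A.1) when $Rt\ge a$, and from monotonicity of $S$ otherwise. By (A.4), the frequencies $h|\xi|\le\delta$ therefore contribute at most
$$C\delta h+Ca^d/n=C\delta h+o(h).$$
For the other frequencies, insert a smooth cutoff that vanishes near zero and equals one on $[\delta,\infty)$, and apply Lemma A1. Letting $\delta\to0$ and using convexity of the square, we obtain
$$RQ_a(\theta)\le\frac1\pi\sum_i\int_{\bar\Gamma}\phi_iJ_\theta^2\int_0^\infty\{\mathbb I_\Omega\,\mu b_i^2+\omega(1-b_i)^2\}\frac{dt}{t^2}\,dz+o(1).$$

The minimum of $\mu b^2+\omega(1-b)^2$ is $\mu B$, attained at $b=B$. Let each $b_i$ approach $B(z_i,\cdot)$, and then let $\varepsilon\to0$. The density $\mu$ is uniformly continuous, and the measure of $\bar\Gamma\setminus\Gamma$ within distance $\varepsilon$ of $\Omega$ tends to zero. By (B.1), $RQ_a\le c_mF_\Gamma+o(1)$. ∎

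## C. Proof for Theorem 1

**Step 1: the balancing scale.** The function $R(a)D(a)$ is continuous. By Lemma A3 and (A.2) with $e\in(d+1,2m)$, it is below $n$ at $a=1$ and above $n$ at $a=\bar a$. Choose $a_*$ with
$$D(a_*)=n/R_*=:E,\qquad R_*=R(a_*).$$
Lemma A3 gives $cn/\log n\le R_*^{d+1}\le Cn$. Together with (A.2), this yields
$$E=n^{d/(d+1)+o(1)},\qquad n^c\le a_*=o(n^{1/(d+1)}),\qquad a_*^d=o(E).$$
Inverting the limit in Assumption 2 gives $R(\lambda a_*)/R_*\to\lambda^{1-d/(2m)}$, locally uniformly in $\lambda>0$. Thus Lemma 1 applies on $[a_*/A,Aa_*]$ for every fixed $A>1$.

Apply (A.8) with $U=\Theta\times[a_*,2a_*]$. On this set, $D(a)\le2^dE$ and $V_a\le CE$. Also $-\log\Pi(U)\le Ca_*^d$. Hence for every $\delta>0$ there is $C_1$ such that, for large $n$,
$$\int L\,d\Pi\ge e^{-C_1E}\quad\text{with probability at least }1-\delta.\tag{C.1}$$

**Step 2: large $a$.** Write $D(a)=a^d\Lambda(n/a^d)$, where $\Lambda(N)=\int\log(1+NS)$. For $\lambda,N\ge1$,
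$$\Lambda(\lambda^{d+1}N)=\lambda^d\int\log\{1+\lambda^{d+1}NS(\lambda|\xi|)\}\,d\xi\le C\lambda^d(1+\log\lambda)\Lambda(N).$$
Here we used (A.1) on $|\xi|\ge1$ and monotonicity on $|\xi|\le1$. Taking $\lambda^{d+1}=(a/a_*)^d$ gives
$$D(a)\ge\frac{c\lambda}{1+\log\lambda}\,E\qquad(a_*\le a\le\bar a).$$
Moreover, $\bar a^d/(E\log n)\to\infty$. By Lemma A3 and (A.6), for large fixed $A$, w.h.p. $L\le e^{-(C_1+1)E}$ whenever $a\ge Aa_*$.

**Step 3: small $a$.** Let $\mathcal B=\{F_\Gamma\ge\min F_\Gamma+\varepsilon\}$, so $F_\Gamma\ge\varepsilon$ on $\mathcal B$. For $\theta\in\mathcal B$ and $a\le a_*/A$, the second part of Lemma 1 gives
$$V_a(\theta)\ge\tfrac12c_0\,\varepsilon A^{1-d/(2m)}E.$$
For large fixed $A$, (A.6) again gives $L\le e^{-(C_1+1)E}$. On the event (C.1), the regions in Steps 2 and 3 thus have posterior mass at most $e^{-E}$.

**Step 4: the remaining scales.** On $[a_*/A,Aa_*]$, Lemma 1 and (A.7) give, uniformly,
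$$\log L(\theta,a)=\ell_n(a)-\frac n{2R}\{c_mF_\Gamma(\theta)+o(1)\}.$$
The set $\{F_\Gamma<\min F_\Gamma+\varepsilon/2\}$ has fixed positive prior mass. So, conditionally on each such $a$, the posterior mass of $\mathcal B$ is at most $Ce^{-cn/R}$, which tends to zero uniformly. Since $\delta$ was arbitrary, the first assertion follows.

If $m<\infty$ and $a$ is fixed, absorb $a$ into $K$ so that $a=1$. The iteration behind (A.1) also gives $S(t)\ge ct^{-2m-1}$ for $t\ge1$, so $R\ge n^c$. Lemma 1 applies, and Step 4 alone proves the claim. ∎

## D. Proof for Theorem 2

Fix a finite $r\ge1$, a point $\theta^0\in Z_r$, and a small $\delta>0$. Put $A=n^{1/(2r+d)}$, so that $nA^{-2r}=A^d$.

**Step 1: the length scale.** All derivatives of $f_{\theta^0}$ of order below $r$ are continuous across $\Gamma$. Inside $\Omega$, almost every line parallel to an axis meets $\bar\Gamma$ in finitely many points, all in $\Gamma$. Hence $f_{\theta^0}\in H^r(\Omega)$.

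Extend this function to $H^r(\mathbb R^d)$, and let $g$ be the part of the extension with frequencies $|\xi|\le A$. Then $P(f_{\theta^0}-g)^2\le CA^{-2r}$, and $\|g\|_a^2\le CA^d$ for $a\in[A,2A]$. By (A.3) and Markov's inequality, $V_a(\theta)=O_p(A^d)$ uniformly on
$$U=\{|\theta-\theta^0|\le1/n\}\times[A,2A].$$
Since $m=\infty$, (A.2) gives $R(a)\le an^{o(1)}$. Lemma A3 and (A.8) now show that w.h.p.
$$\int L\,d\Pi\ge\exp(-A^dn^{\delta/2}).\tag{D.1}$$
For $a\ge An^\delta$, Lemma A3 gives $G(a)\ge cA^dn^\delta$. By (A.6), these values of $a$ have vanishing posterior mass.

**Step 2: detecting a jump.** Let $W=An^{2\delta}$. Fix $k<r$ and $\phi\in C_c^\infty(\Gamma)$. For a large integer $j_0$, choose a real Schwartz function $\psi$ on $\mathbb R$ with
$$\hat\psi=0\text{ on }[-1,1],\qquad\int_0^\infty\psi(t)t^j\,dt=k!\,\mathbb I(j=k)\quad(0\le j<j_0).$$
Such a function exists because the moment functionals are linearly independent on this class. Indeed, the Fourier transform of $t_+^j$ is $j!(i\xi)^{-j-1}$ away from zero.

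Let $\chi$ be a smooth cutoff equal to one near zero, with sufficiently small support. Using normal coordinates near the support of $\phi$, define $w$ by
$$P(wu)=\int_\Gamma\phi(z)\int W\psi(Wt)\chi(t)\,u(z+t\nu)\,dt\,dz\qquad\text{for all bounded }u.$$
Then $|w|\le CW$ and $Pw^2\le CW$.

The function $\psi$ annihilates polynomials and all frequencies in $[-1,1]$. Removing $\chi$ changes the corresponding integrals by less than any power of $1/W$. For large $j_0$, Taylor expansion on both sides of $\Gamma$ therefore gives
$$P(wf_\theta)=W^{-k}\Big\{\int_\Gamma\phi J^k_\theta\,dz+O(1/n)\Big\},\qquad\sup_{|\xi|\le W}|P(we^{i\xi\cdot x})|\le C/n.$$
By Bernstein's inequality on polynomial nets, replacing $P$ by $P_n$ changes these quantities by at most $C\sqrt{W\log n/n}$, uniformly in $\theta$ and $|\xi|\le W$, w.h.p. Also $P_nw^2\le W\log n$ w.h.p.

For $a\le An^\delta$, (A.1) shows that $\int_{|\xi|>W}S_a$ is smaller than any power of $1/n$. With $\mathbf w=(w(x_j))_j$, it follows that
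$$\mathbf w^\top\Sigma_a\mathbf w=nP_nw^2+\frac{n^2}{(2\pi)^d}\int|P_n(we^{i\xi\cdot x})|^2S_a\,d\xi\le CnW\log n.$$

Define $\Delta>0$ by
$$\Delta^2=W^{2k+1}A^dn^{2\delta-1}=A^{2k+1-2r}\,n^{(4k+4)\delta}.$$
Then $W^{-k}\Delta$ dominates the sampling error above. If $|\int\phi J_\theta^k\,dz|\ge\Delta$, the Cauchy–Schwarz inequality gives
$$V_a(\theta)\ge\frac{(\mathbf w^\top\mathbf f_\theta)^2}{\mathbf w^\top\Sigma_a\mathbf w}\ge\frac{cA^dn^{2\delta}}{\log n}.$$
Together with (A.6), (D.1) and Step 1, this proves
$$\Pi_n\Big\{\Big|\int_\Gamma\phi J^k_\theta\,dz\Big|\ge\Delta\Big\}\to0\quad\text{in probability.}\tag{D.2}$$

**Step 3: part (a).** Since $k<r$, we have $\Delta\to0$ for small $\delta$. The complement of an open neighborhood of $Z_r$ is compact. Hence finitely many pairs $(k,\phi)$ satisfy $\max|\int\phi J_\theta^k\,dz|\ge c$ on that complement. Apply (D.2) to each pair. For $r=\infty$, the compact sets $Z_r$ decrease to $Z_\infty$, so every open neighborhood of $Z_\infty$ contains some $Z_r$ with $r$ finite.

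**Step 4: part (b).** Each function $J_\theta/|\theta-\theta^0|$ has the form
$$\int_0^1v\cdot\nabla_\theta J_{\theta^0+t(\theta-\theta^0)}\,dt,\qquad|v|=1.$$
These functions are therefore relatively compact in $L_2(\Gamma)$. By hypothesis, their norms are bounded away from zero. So there are finitely many $\phi\in C_c^\infty(\Gamma)$ with
$$\max_\phi\Big|\int_\Gamma\phi J_\theta\,dz\Big|\ge c|\theta-\theta^0|\qquad(\theta\in\Theta).$$
Apply (D.2) with $k=0$, for which $\Delta^2=n^{-(2r-1)/(2r+d)+4\delta}$. Since $\theta^0\in Z_r$ for every $r$, we may take $r$ large and $\delta$ small enough that $\Delta=o(n^{-1/2+\varepsilon})$. ∎
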